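\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\sA}{\mathcal{A}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\overline{\overline{H}}(\boldsymbol{\Xi})}

\begin{document}

\title{A Single Feedback Encoder Is Nearly Optimal for All Discrete Additive-Noise Channels Known to the Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-alphabet channels with arbitrary additive noise and arbitrary causal, invertible intersymbol interference (ISI) are studied. The receiver knows the channel, feedback is noiseless, there is no cost constraint, and the error probability is averaged over messages. For every blocklength $n$, tolerance $\delta$ and message length of at least a constant times $\log(n/\delta)$, one deterministic feedback encoder is shown to be nearly optimal on all these channels at once. Compared with the best code designed for the actual channel, it loses $O(\delta^{-1}\log^2(n/\delta))$ message symbols and $2\delta$ in error probability. The factor $\delta^{-1}$ in the underlying bound cannot be avoided by deterministic encoders. Private randomness at the transmitter reduces the loss to $O(\log(n/\delta))$.

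As a consequence, the deterministic-code feedback $\varepsilon$-capacity is obtained for every uncertainty set and every $0\le\varepsilon<1$. At $\varepsilon=0$ it is the value that Loyka and Charalambous stated for the capacity both with and without feedback. The no-feedback part of their statement fails for deterministic codes: with known memoryless noise and unknown ISI, feedback can raise the capacity from zero to nearly the logarithm of the alphabet size.
\end{abstract}

\section{Introduction}

A code for a compound channel has to work on every member of an uncertainty set \cite{LN}. Feedback is known to help when different members call for different input distributions, since the transmitter (Tx) can then learn which one to use, see e.g. \cite{SP}. This mechanism is absent when the noise is additive over a finite group, because the uniform input is optimal in every state. For a single such channel, Alajaji \cite{Al} proved that feedback leaves the capacity unchanged, whatever the memory of the noise.

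Loyka and Charalambous \cite{LC} considered the compound version, with an arbitrary uncertainty set, state-dependent ISI, and channel state information (CSI) at the receiver (Rx). Their main theorem states that the capacities with and without feedback are
\begin{align}
\label{eq.LC}
C_{FB}=C_{NFB}=\log M-\Hc,
\end{align}
where $M$ is the alphabet size and $\Hc$ is the compound sup-entropy rate of the noise. The converse in \eqref{eq.LC} is correct, and so is the whole statement if the terminals share a random codebook. For deterministic codes, however, achievability rests on the compound Feinstein lemma of \cite{LC2}, which does not hold for arbitrary uncertainty sets (Section III). Since \cite{LC} bounds $C_{FB}$ from below by $C_{NFB}$, the feedback formula is left without proof as well.

In this paper, we prove a result that implies the feedback formula and is stronger in three ways. The setting is that of \cite{LC}, with the average error probability.
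\begin{itemize}
\item The encoder does not depend on the uncertainty set. One deterministic encoder serves all noise distributions and all causal invertible ISI maps.
\item The guarantee holds state by state. In each state, the encoder nearly matches the best code designed for that state.
\item The bound is non-asymptotic. For a tolerance $\delta$ in error probability and messages of at least logarithmic length, the overhead is $O(\delta^{-1}\log^2(n/\delta))$ symbols. This is optimal for deterministic encoders up to the logarithmic factor, and it is small enough to give the $\varepsilon$-capacity and second-order optimality.
\end{itemize}
Feedback is essential here, since without it the deterministic-code capacity can be zero.

The closest earlier results on universal encoding use randomness. Cheraghchi \cite{Ch} built small ensembles of linear codes in which most members are good for any given additive noise of bounded entropy. Bauwens and Zimand \cite{BZ} studied channel-independent encoders with channel-aware decoders and no feedback. For additive distortion they reach the optimal rate with $O(\log n)$ shared random bits, and they also give lower bounds on the shared randomness. The feedback schemes of \cite{SF}\cite{LF} adapt their rate to an individual noise sequence. They are randomized but need no Rx CSI, so their guarantees are not comparable with ours. We use no shared randomness, and the ISI map, which acts on the input, may be chosen with full knowledge of the encoder.

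Several tools in our proof are borrowed. Part of the message acts as a random seed, as is common under average error on arbitrarily varying channels \cite{CN}. A seed and a hash value serve as a label, as in identification codes \cite{AD} and in the pruning of decoding lists \cite{La}. Concentration is combined with a union bound over states, as in \cite{Ah}, and distributions are replaced by samples, following Maurey's empirical method \cite{Pi}. What we add is a short block that conveys the label through any ISI map, and a potential function that allows the fed-back noise to replace a random codebook.

Section II gives the model. Section III treats codes without feedback. The main result and the capacity formula are in Section IV. Section V deals with the value of the Tx CSI and with the lower bound on the overhead. Examples follow in Section VI, and the longer proofs are in the Appendix.

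\section{Channel Model}

Let $\sA$ be a finite Abelian group of order $M\ge2$. A channel of length $n$ is a pair $(g,P)$, and its output is
\begin{align}
\label{eq.model}
Y_t=g_t(X^t)+\Xi_t,\qquad t=1,\dots,n.
\end{align}
The noise $\Xi^n$ has an arbitrary distribution $P$ on $\sA^n$. It is independent of the message and of any randomness used by the terminals. The ISI map $g(x^n)=(g_1(x^1),\dots,g_n(x^n))$ is an arbitrary causal bijection of $\sA^n$. We write $g(x^t)$ for its first $t$ coordinates. This map of $\sA^t$ is onto and hence bijective, so $x_t\mapsto g_t(x^{t-1},x_t)$ is a permutation of $\sA$ for every $x^{t-1}$.

A state $s$ specifies a channel for each $n$, and the uncertainty set $\sS$ is any non-empty set of states. The Rx knows $s$ and the Tx does not. There is no cost constraint.

The message $D$ is uniform. A feedback encoder $f$ sends $X_t=f_t(W,Y^{t-1})$. It is \emph{deterministic} if $W=D$. It is \emph{privately randomized} if $W$ consists of $D$ and some independent uniform symbols unknown to the Rx. Let $N$ be the number of values of $W$. Given $w$ and $y^t$, the input $x^t(w,y^{t-1})$ is determined, so
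\begin{align}
\label{eq.joint}
p(w,y^t)=\frac1N\,P\big(y^t-g(x^t(w,y^{t-1}))\big).
\end{align}
The optimal decoder of $D$ from $Y^t$ has the average error probability
\begin{align}
e_t(f;g,P)=\sum_{y\in\sA^t}\Big(p(y)-\max_d p(d,y)\Big).
\end{align}
A rate $R$ is $\varepsilon$-achievable if there are deterministic encoders whose rates have limit inferior at least $R$ and for which $\limsup_n\sup_s e_n\le\varepsilon$. The supremum of such rates is $C_{FB}(\varepsilon)$, and $C_{FB}=C_{FB}(0)$. The capacity $C_{NFB}$ is defined like $C_{FB}$, for encoders that ignore the feedback.

\textit{Notations}: $\log$ is to base $M$, so that $\log M=1$, and $\ln$ is the natural logarithm. Constants in $O(\cdot)$ depend only on $M$. The letter $P$ also denotes marginals and conditionals of the noise. The entropy density of the noise is $h_t=-\log P(\Xi^t)\ge0$. For $0\le\varepsilon<1$, let
\begin{align}
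H_\varepsilon=\inf\Big\{a:\ \limsup_{n\to\infty}\,\sup_{s\in\sS}\Pr\{h_n>na\}\le\varepsilon\Big\}\in[0,1].
\end{align}
Then $H_0$ is the quantity $\Hc$ in \eqref{eq.LC}.

\section{Capacity without Feedback}

We first recall a converse of the Verd\'u--Han type \cite{VH}. It holds with or without feedback and is the benchmark for all that follows.

\begin{lemma}
\label{lem.conv}
Any code with $M^k$ messages, even one with feedback, Tx CSI and shared randomness, has error probability at least
\begin{align}
\Pr\{h_n>n-k+\gamma\}-M^{-\gamma}
\end{align}
on the channel $(g,P)$, for every $\gamma>0$. Here $k$ need not be an integer.
\end{lemma}
\begin{proof}
Condition on the randomness of the code. Each output is then decoded to one message. By \eqref{eq.joint}, the probability that decoding is correct and $h_n>n-k+\gamma$ is at most $M^n\cdot M^{-k}M^{-(n-k+\gamma)}=M^{-\gamma}$.
\end{proof}

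A shared codebook of independent uniform codewords nearly meets this bound. At most $M^{n-k-\gamma}$ noise sequences have $h_n\le n-k-\gamma$, so the union bound gives an error probability of at most $\Pr\{h_n>n-k-\gamma\}+M^{-\gamma}$ in every state. This yields \eqref{eq.LC} under shared randomness. For the uniform input, \cite[Lemma 3]{LC2} asserts that some fixed codebook attains the supremum of this bound over the states. The following result shows that it need not.

\begin{thm}
\label{thm.nfb}
Let the noise be i.i.d., equal to $0$ with probability $1-\alpha$ and to each other symbol with probability $\alpha/(M-1)$, where $0<\alpha<1-1/M$. For every deterministic code without feedback and with at least two messages, there is a causal bijection $g$ such that $e_n\ge\alpha/(M-1)$. Hence $C_{NFB}=0$ if $\sS$ contains this noise together with every ISI map.
\end{thm}
\begin{proof}
If all codewords coincide, then $e_n\ge1/2$ and we are done. Otherwise, for every proper prefix $x^{t-1}$ of a codeword, select one symbol that extends it to a longer prefix of a codeword. Choose the permutation $g_t(x^{t-1},\cdot)$ so that it maps the selected symbol to $0$. Choose all other permutations arbitrarily.

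Fix a message with codeword $x$. Let $j$ be the last time at which some codeword branches off from $x$. After time $j$, each prefix of $x$ has only one extension, so $g(x)$ is zero there. Take another branch at time $j$ and follow the selected symbols. This gives a codeword $x'$ whose image is also zero after time $j$. Thus $g(x)$ and $g(x')$ differ only in position $j$.

With probability $\alpha/(M-1)$, the noise $\Xi_j$ equals $g(x')_j-g(x)_j$. In that event $x'$ is strictly more likely than $x$, and the optimal decoder errs.
\end{proof}

\section{Capacity with Feedback}

With feedback, a single encoder nearly attains the bound of Lemma \ref{lem.conv} on every channel. This is our main result.

\begin{thm}
\label{thm.main}
There is a constant $c=c(M)$ with the following property. Let $n,k$ be positive integers and let $0<\delta\le1/2$. In each of the two cases below, there is a feedback encoder $f$ of length $n$ with $M^k$ messages such that
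\begin{align}
\label{eq.main}
e_t(f;g,P)\le\Pr\{h_t>t-k-\Delta\}+\delta
\end{align}
for every causal bijection $g$, every noise distribution $P$ and every $t\le n$.
\begin{enumerate}
\item[(a)] If $k\ge c\log(n/\delta)$, then $f$ can be deterministic, with $\Delta=c\,\delta^{-1}\log^2(n/\delta)$.
\item[(b)] For every $k$, $f$ can be privately randomized, with at most $c\log(n/\delta)$ random symbols and $\Delta=c\log(n/\delta)$.
\end{enumerate}
\end{thm}

The encoder has two stages. The first uses no feedback and ensures that, with high probability, either the message can already be decoded or the output is noticeably less probable than $1/N$. In the latter case the noise has added randomness to the output. The second stage uses this surplus, which the Tx sees through the feedback, to afford a union bound over all channels.

\begin{proof}
\emph{Parameters.} Set
\begin{align}
L=\lceil\log(60n/\delta)\rceil,\quad \Gamma=M^L,\quad \rho=10L,\quad \ell=\lceil100\ln\Gamma\rceil\ge69L.
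\end{align}
Let $q=\max\{M^{20},\lceil16\ell\delta^{-1}\log_2M\rceil\}$ in case (a) and $q=M^{20}$ in case (b). Put $m=\rho+q\ell$. For a suitable $c$, we have $m\le\Delta$ and $\rho+\ell<c\log(n/\delta)$. It therefore suffices to prove \eqref{eq.main} with $m$ in place of $\Delta$. That inequality is trivial for $t<k+m$, since $h_t\ge0$. So we may assume $k+m\le n$.

Write $W=(U,B,V)\in\sA^\kappa\times\sA^\rho\times\sA^\ell$. In case (a), $D=W$ and $\kappa=k-\rho-\ell$. In case (b), $D=U$, $\kappa=k$, and $(B,V)$ is the private randomness. In both cases
\begin{align}
N=M^{\kappa+\rho+\ell}\ge\Gamma^{10},\qquad n_0:=\kappa+m\le k+m\le n.
\end{align}

\emph{First stage.} Take a field $\mathbb{F}$ with $M^\rho\le|\mathbb{F}|<2M^\rho$, for instance of characteristic two. Identify the sets $\sA$ and $\sA^\rho$ with subsets of $\mathbb{F}$, and define the polynomial hash $\tau(u,b)=\sum_{i=1}^\kappa u_ib^{i-1}$. Counting roots gives
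\begin{align}
\label{eq.hash}
\Pr\{\tau(u,B)=\tau(u',B)\}\le n\Gamma^{-10}\qquad\text{for }u\ne u'.
\end{align}
The \emph{label} of $W$ is $\Lambda=(B,\tau(U,B))$.

Divide the times $\kappa+\rho+1,\dots,n_0$ into $\ell$ consecutive slots of length $q$. A \emph{pattern} is a set that contains one time from each slot.

\begin{lemma}
\label{lem.pattern}
One can assign a pattern $J(\lambda)$ to each label $\lambda$ so that $|J(\lambda)\cap J(\lambda')|\le\ell/10$ for $\lambda\ne\lambda'$, and $\Pr\{j\in J(\Lambda)\}\le2/q$ for every time $j$.
\end{lemma}

The encoder first sends $U$ and $B$ uncoded. In the $i$-th slot it sends $V_i$ at the time that belongs to $J(\Lambda)$, and it sends $0$ at all other times. We call the resulting $X^{n_0}$ the \emph{opening word}. Distinct values of $W$ have distinct opening words.

Call $y\in\sA^{n_0}$ \emph{heavy} if $p(y)>1/(\Gamma^6N)$.

\begin{lemma}
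\label{lem.heavy}
On every channel $(g,P)$,
\begin{align}
\sum_{y\ \mathrm{heavy}}\Big(p(y)-\max_dp(d,y)\Big)\le\frac5\Gamma+\frac\delta4.
\end{align}
\end{lemma}

\emph{Second stage.} For $n_0\le t\le n$ and $y\in\sA^t$, let
\begin{align}
\theta_t=\frac{1}{\Gamma^5NM^{t-n_0}},\qquad G(y)=p(y)^2-\sum_dp(d,y)^2,
\end{align}
and define the potential
\begin{align}
\label{eq.Phi}
\Phi_t(g,P)=\sum_{y\in\sA^t}\frac{G(y)}{\max\{\theta_t,p(y)\}}.
\end{align}

\begin{lemma}
\label{lem.step}
Let $n_0<t\le n$. For any choice of $f_{n_0+1},\dots,f_{t-1}$, there is a function $f_t$ such that
\begin{align}
\Phi_t(g,P)\le\Phi_{t-1}(g,P)+17/\Gamma\qquad\text{for all }(g,P).
\end{align}
\end{lemma}

Lemmas \ref{lem.pattern}--\ref{lem.step} are proved in the Appendix. Choose $f_{n_0+1},\dots,f_n$ one after another by Lemma \ref{lem.step}. This completes the encoder, and no choice has depended on the channel.

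\emph{Error probability.} Fix $(g,P)$. The sum $\sum_dp(d,y)^2$ lies between $\max_dp(d,y)^2$ and $p(y)\max_dp(d,y)$. Hence, whenever $p(y)>0$,
\begin{align}
\label{eq.gini}
p(y)-\max_dp(d,y)\le\frac{G(y)}{p(y)}\le2\Big(p(y)-\max_dp(d,y)\Big).
\end{align}
By \eqref{eq.gini} and Lemma \ref{lem.heavy}, the heavy outputs contribute at most $10/\Gamma+\delta/2$ to $\Phi_{n_0}$. Any other output contributes at most $p(y)^2/\theta_{n_0}\le p(y)/\Gamma$. So, for $n_0\le t\le n$,
\begin{align}
\Phi_t\le\frac\delta2+\frac{11+17n}{\Gamma}\le\delta.
\end{align}
Applying the left inequality of \eqref{eq.gini} to the outputs with $p(y)\ge\theta_t$ gives
\begin{align}
e_t\le\Phi_t+\Pr\{p(Y^t)<\theta_t\}.
\end{align}
Finally, $p(Y^t)\ge p(W,Y^t)=P(\Xi^t)/N$. The event $p(Y^t)<\theta_t$ therefore implies $h_t>t-n_0\ge t-k-m$, which proves \eqref{eq.main}.
\end{proof}

\begin{thm}
\label{thm.cap}
For the channel \eqref{eq.model} with the Rx CSI, any uncertainty set and any $0\le\varepsilon<1$, the feedback $\varepsilon$-capacity under deterministic coding and average error probability is
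\begin{align}
C_{FB}(\varepsilon)=\log M-H_\varepsilon.
\end{align}
In particular, $C_{FB}=\log M-\Hc$. Every smaller rate is achieved by encoders that depend only on the alphabet, the blocklength and the rate.
\end{thm}
\begin{proof}
Let $0<R<1-H_\varepsilon$ and pick $a$ with $H_\varepsilon<a<1-R$. For large $n$, apply Theorem \ref{thm.main}(a) with $k=\lceil nR\rceil$ and $\delta=n^{-1/2}$. Then $\Delta=o(n)$, so eventually $n-k-\Delta\ge na$. By \eqref{eq.main}, $\limsup_n\sup_se_n\le\varepsilon$.

Conversely, let $R$ be $\varepsilon$-achievable and let $\eta>0$. Lemma \ref{lem.conv} with $\gamma=n\eta$ gives $\limsup_n\sup_s\Pr\{h_n>n(1-R+2\eta)\}\le\varepsilon$. Hence $H_\varepsilon\le1-R+2\eta$.
\end{proof}

\begin{remark}
The bound \eqref{eq.main} holds for all $t\le n$ with the same encoder. A receiver in a good state can therefore decode early, at a time suited to that state.
\end{remark}

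\begin{remark}
Theorem \ref{thm.main} is an existence result. No claim is made about the complexity of encoding or decoding.
\end{remark}

\section{Impact of the Tx CSI and of Randomization}

Let $e_n^*(k;g,P)$ be the least error probability of a code with $M^k$ messages designed for $(g,P)$, with feedback and shared randomness allowed. At a given blocklength, such a design gains little.

\begin{cor}
\label{cor.csi}
Either encoder of Theorem \ref{thm.main} satisfies, on every channel,
\begin{align}
e_n(f;g,P)\le e_n^*\big(k+\lceil\Delta+\log(1/\delta)\rceil;g,P\big)+2\delta.
\end{align}
\end{cor}
\begin{proof}
Combine \eqref{eq.main} with Lemma \ref{lem.conv} for $\gamma=\log(1/\delta)$.
\end{proof}

This agrees with the examples in \cite{LC} where the Tx CSI increases the capacity, since the gain there comes from fitting the blocklength to the state.

The next result shows that the overhead in Theorem \ref{thm.main}(a) is optimal up to a factor $O(\log^2(n/\delta))$ for small $\delta$. It also separates cases (a) and (b). For $\delta=n^{-1/2}$ and a fixed rate in $(0,1)$, deterministic encoders need $\Delta=\Omega(\sqrt n)$, while private randomness gives $\Delta=O(\log n)$.

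\begin{thm}
\label{thm.lower}
Let $k\ge1$ and $\Delta\ge0$ be integers with $k+\Delta<n$. If a deterministic feedback encoder with $M^k$ messages satisfies \eqref{eq.main} at $t=n$ for all $(g,P)$, then
\begin{align}
\Delta\ge\frac1{2M^2\delta}-3.
\end{align}
\end{thm}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{remark}
Averaging over messages is necessary in Theorems \ref{thm.main}(a) and \ref{thm.cap}. For any deterministic encoder with at least two messages, the construction that proves Theorem \ref{thm.lower} gives a channel with one noisy symbol on which some output has probability $1/M$ under two different messages. The maximal error probability on that channel is at least $1/(2M)$.
\end{remark}

\section{Examples}

\subsection{Example 1: known noise and unknown ISI}
Let $\sS$ consist of the noise of Theorem \ref{thm.nfb} together with every ISI map. By the law of large numbers, $H_0$ is the entropy $H(\Xi_1)$ of one noise symbol. Theorems \ref{thm.nfb} and \ref{thm.cap} give
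\begin{align}
C_{NFB}=0,\qquad C_{FB}=\log M-H(\Xi_1).
\end{align}
As $\alpha\to0$, the gain from feedback tends to $\log M$, the largest possible value. This happens although all states have the same capacity and the same optimal input.

\subsection{Example 2: unknown noise and no ISI}
Let $g$ be the identity, and allow every noise distribution supported on at most $K=\lceil M^{n/2}\rceil$ sequences. Then $H_0=1/2$, so $C_{FB}=1/2$.

Without feedback, the classical symmetrization argument \cite{BBT} applies; see \cite{BZ} for related lower bounds. Consider a code with $N$ messages. If $N\ge2K$, uniform noise on $K$ sequences limits the success probability to $M^n/(NK)\le1/2$. If $N<2K$, fix a set of $N'=\min\{N,K\}$ messages, and let the noise be the codeword of a uniform member $D'$ of this set. Given that $D$ lies in the set, the output is symmetric in $D$ and $D'$. Hence $e_n\ge(N'-1)/(2N)\ge1/4-1/(2N)$, and $C_{NFB}=0$. So feedback can increase the capacity even without ISI.

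\subsection{Example 3: second-order behaviour}
Let $\liminf_n k/n>0$ and use Theorem \ref{thm.main}(a) with $\delta=n^{-1/4}$, so that $\Delta=o(\sqrt n)$. Consider any state in which $(h_n-nH)/(\sigma\sqrt n)$ tends in law to a standard normal variable, for some $H$ and $\sigma>0$. Non-uniform i.i.d. noise of full support, with any ISI, is one such state. By \eqref{eq.main} and Lemma \ref{lem.conv} with $\gamma=\log n$, both $e_n(f;g,P)$ and $e_n^*(k;g,P)$ equal
\begin{align}
\mathsf{Q}\left(\frac{n(1-H)-k}{\sigma\sqrt n}\right)+o(1),
\end{align}
where $\mathsf{Q}$ is the Gaussian tail function. The same sequence of encoders is thus second-order optimal in all these states.

\section{Conclusion}

Under the Rx CSI and the average error criterion, one deterministic feedback encoder comes close to the best performance on every finite-alphabet channel with additive noise and causal invertible ISI. Its overhead is optimal up to a squared logarithm. This determines the feedback $\varepsilon$-capacity for all uncertainty sets. The expression $\log M-\Hc$ is always the deterministic-code capacity with feedback, whereas without feedback that capacity may be zero.

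\section{Appendix}

We use the Azuma--Hoeffding inequality \cite{Ho} in the following form. If $Z_i\in[0,b_i]$ is an adapted sequence, then $\sum_i(Z_i-\E[Z_i\mid\text{past}])$ is at least $x>0$ with probability at most $\exp(-2x^2/\sum_ib_i^2)$. The same bound holds for the lower tail.

\subsection{Proof of Lemma \ref{lem.pattern}}

There are fewer than $2\Gamma^{20}$ labels, and each has probability at most $\Gamma^{-10}$. Draw their patterns independently and uniformly.

Two given patterns share more than $\ell/10$ times with probability at most $2^\ell q^{-\ell/10}\le M^{-\ell}\le\Gamma^{-69}$. So the first property fails with probability at most $2\Gamma^{-29}$.

For a time $j$ in one of the slots, the quantity $\sum_\lambda\Pr\{\Lambda=\lambda\}1\{j\in J(\lambda)\}$ has mean $1/q$ and variance at most $\Gamma^{-10}/q$. By Chebyshev's inequality, it exceeds $2/q$ with probability at most $q\Gamma^{-10}$. Since $q\ell\le n\le\Gamma$, the second property fails with probability at most $\Gamma^{-8}$. The two failure probabilities sum to less than one. \qed

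\subsection{Proof of Lemma \ref{lem.heavy}}

Split $Y^{n_0}=(Y',Y'')$ and $\Xi^{n_0}=(\Xi',\Xi'')$ after time $\kappa$. Then $Y'=g(U)+\Xi'$ is uniform on $\sA^\kappa$, and $B$ is independent of $(U,Y')$. Let $T(y')$ be the set of $y''$ for which $(y',y'')$ is heavy. Since $p(y')=M^{-\kappa}$,
\begin{align}
\label{eq.T}
|T(y')|\le\Gamma^6M^{\rho+\ell}\le M^{3\ell/2}.
\end{align}
We describe a randomized decoder and bound the probability that the output is heavy and this decoder errs. That suffices, since the optimal decoder does at least as well on each output.

\emph{Step 1: finding the label.} Every distribution $Q$ on $\sA$ satisfies
\begin{align}
\label{eq.cap}
\frac1M\sum_{z\in\sA}\min\{2,-\log Q(z)\}\ge1.
\end{align}
To see this, let $r\ge1$ be the number of symbols with $Q(z)>M^{-2}$. By Jensen's inequality, the sum is at least $r\log r+2(M-r)$. So it is enough that $r\log(M/r)\le M-r$. For $M\ge3$ this follows from $r\ln(M/r)\le M-r$ and $\ln M>1$. For $M=2$ it holds with equality at $r=1$ and $r=2$.

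Fix $y'$ with $T(y')$ non-empty, and let $Q$ be the uniform distribution on $T(y')$. For any $y''=(y_{\kappa+1},\dots,y_{n_0})$, put
\begin{align}
\iota_j(y'')=\min\{2,-\log Q(y_j\mid y_{\kappa+1},\dots,y_{j-1})\}.
\end{align}
After a prefix of $Q$-probability zero, the conditional distribution is taken to be uniform. The \emph{score} of a label $\lambda$ is $\sum_{j\in J(\lambda)}\iota_j(y'')$.

For $y''\in T(y')$, the chain rule and \eqref{eq.T} give $\sum_j\iota_j(y'')\le3\ell/2$. By Lemma \ref{lem.pattern}, the scores of two distinct labels then sum to at most $3\ell/2+2\ell/10=1.7\ell$. Hence the sets
\begin{align}
T(y',\lambda)=\{y''\in T(y'):\ \text{the score of }\lambda\text{ exceeds }0.85\ell\}
\end{align}
are disjoint. The decoder declares the label $\lambda$ when $Y''\in T(Y',\lambda)$.

Condition on $(U,B,\Xi^n)$, which fixes $Y'$ and $\Lambda$. The outputs before the $i$-th time of $J(\Lambda)$ are functions of $V_1,\dots,V_{i-1}$. Given these symbols, the output at that time is a permutation of $V_i$, so it is uniform. By \eqref{eq.cap}, the $\ell$ terms in the score of $\Lambda$ have conditional means at least $1$, and they lie in $[0,2]$. The Azuma--Hoeffding inequality gives
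\begin{align}
\label{eq.s1}
\Pr\{Y''\in T(Y')\setminus T(Y',\Lambda)\}\le\exp\left(-\frac{2(0.15\ell)^2}{4\ell}\right)\le e^{-\ell/100}\le\frac1\Gamma.
\end{align}

\emph{Step 2: finding $U$.} Call $\lambda$ \emph{rich} for $y'$ if $|T(y',\lambda)|\ge M^\ell/\Gamma$. Given $(U,B,\Xi^n)$, the sequence $Y''$ is uniform on $M^\ell$ distinct values. Therefore
\begin{align}
\label{eq.s2}
\Pr\{Y''\in T(Y',\Lambda),\ \Lambda\text{ is not rich for }Y'\}\le1/\Gamma.
\end{align}
By \eqref{eq.T} and disjointness, each $y'$ has at most $\Gamma^7M^\rho$ rich labels. For $\lambda=(b,v)$, let
\begin{align}
\beta(y',\lambda)=\sum_{u:\ \tau(u,b)=v}p(u\mid y').
\end{align}
Then $\Pr\{\Lambda=\lambda\mid Y'=y'\}=M^{-\rho}\beta(y',\lambda)$. Summing over the rich labels,
\begin{align}
\label{eq.s3}
\Pr\{\Lambda\text{ is rich for }Y',\ \beta(Y',\Lambda)<\Gamma^{-8}\}\le1/\Gamma.
\end{align}
After declaring $\lambda$, the decoder draws $\hat U$ from the law of $U$ given $Y'=y'$ and $\Lambda=\lambda$ (arbitrarily, if that event has probability zero). If the declared label is correct, then $\hat U\ne U$ with conditional probability $(\beta-p(U\mid Y'))/\beta$, where $\beta=\beta(Y',\Lambda)$. Since $B$ is independent of $(U,Y')$, \eqref{eq.hash} gives $\E[\beta-p(U\mid Y')]\le n\Gamma^{-10}$. Hence
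\begin{align}
\label{eq.s4}
\Pr\{Y''\in T(Y',\Lambda),\ \beta\ge\Gamma^{-8},\ \hat U\ne U\}\le n\Gamma^{-2}\le1/\Gamma.
\end{align}
The label contains $B$. By \eqref{eq.s1}, \eqref{eq.s2}, \eqref{eq.s3} and \eqref{eq.s4}, the probability that the output is heavy and $(U,B)$ is not recovered is at most $4/\Gamma$. This settles case (b).

\emph{Step 3: finding $V$ in case (a).} Given $(W,\Xi')$, the sequence $Y'$ is fixed and the map $\Xi''\mapsto Y''$ is one-to-one. By \eqref{eq.T}, at most $M^{3\ell/2}$ values of $\Xi''$ lead to a heavy output. So
\begin{align}
\label{eq.s5}
\Pr\{Y^{n_0}\text{ is heavy},\ P(\Xi''\mid\Xi')<M^{-2\ell}\}\le M^{-\ell/2}\le1/\Gamma.
\end{align}
For each noise prefix, fix a most likely next symbol and call it the prediction. Call a time $j\in\{\kappa+1,\dots,n_0\}$ a \emph{miss} if $\Xi_j$ differs from the prediction for $\Xi^{j-1}$. At a miss, $P(\Xi_j\mid\Xi^{j-1})\le1/2$. If $P(\Xi''\mid\Xi')\ge M^{-2\ell}$, there are thus at most $2\ell\log_2M$ misses. The misses depend only on the noise, which is independent of $\Lambda$. By Lemma \ref{lem.pattern},
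\begin{align}
\label{eq.s6}
\Pr\{P(\Xi''\mid\Xi')\ge M^{-2\ell},\ J(\Lambda)\text{ contains a miss}\}\le\frac{4\ell\log_2M}{q}\le\frac\delta4.
\end{align}
Suppose that $(U,B)$ has been recovered and that $J(\Lambda)$ contains no miss. The decoder then works forward in time. For $j\notin J(\Lambda)$, it knows $X_j$ and computes $\Xi_j$ from \eqref{eq.model}. For $j\in J(\Lambda)$, it sets $\Xi_j$ equal to the prediction and solves \eqref{eq.model} for $X_j$. This recovers $V$. Adding \eqref{eq.s5} and \eqref{eq.s6} to $4/\Gamma$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem.step}}

Put $K=NM^{t-n_0}$. Only the marginal of $P$ on $\sA^t$ matters. Call a distribution on $\sA^t$ \emph{empirical} if it is the empirical distribution of $K$ sequences, repetitions allowed.

\emph{Step 1: one channel.} Fix $(g,P)$. Draw the values $f_t(w,y)$, $y\in\sA^{t-1}$, independently and uniformly. Write $yz$ for $y$ followed by the symbol $z$. Then $\Phi_t=\sum_yZ_y$, where
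\begin{align}
Z_y=\sum_{z\in\sA}\frac{G(yz)}{\max\{\theta_t,p(yz)\}}\in[0,p(y)].
\end{align}
Each $Z_y$ depends only on the values $f_t(\cdot,y)$, so these variables are independent.

Suppose first that $p(y)\ge\theta_{t-1}$. The Cauchy--Schwarz inequality gives $\sum_zp(d,yz)^2/p(yz)\ge p(d,y)^2/p(y)$, where terms with $p(yz)=0$ are omitted. Hence $Z_y\le G(y)/p(y)$ for every $f_t$.

Now suppose that $p(y)<\theta_{t-1}$. Since $g_t(x^{t-1},\cdot)$ is a permutation, \eqref{eq.joint} shows that $\E\,p(w,yz)=p(w,y)/M$. For fixed $yz$, these variables are independent across $w$. Also, $G(yz)$ is the sum of $p(w,yz)p(w',yz)$ over ordered pairs $w,w'$ that carry different messages. Therefore $\E\,G(yz)=G(y)/M^2$, and
\begin{align}
\E Z_y\le\frac{G(y)}{M\theta_t}=\frac{G(y)}{\theta_{t-1}}.
\end{align}
In both cases, the bound is the term of $y$ in $\Phi_{t-1}$. Over the outputs of the second kind, $\sum_yp(y)^2\le\theta_{t-1}\le1/(\Gamma^4K)$, because $M\le\Gamma$. Hoeffding's inequality for these outputs yields
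\begin{align}
\label{eq.conc}
\Pr\{\Phi_t>\Phi_{t-1}+1/\Gamma\}\le\exp(-2\Gamma^2K).
\end{align}

\emph{Step 2: all ISI maps and all empirical distributions.} Exactly $K$ sequences $x^t$ begin with an opening word. Whatever $f_t$ is, both potentials depend on $g$ only through the values $g(x^t)$ on these sequences. This leaves at most $M^{tK}$ possibilities for $g$. There are also at most $M^{tK}$ empirical distributions. Since $\Gamma^2>n\ln M$, we have $M^{2tK}\exp(-2\Gamma^2K)<1$. By \eqref{eq.conc}, some $f_t$ therefore satisfies
\begin{align}
\label{eq.net}
\Phi_t(g,\hat P)\le\Phi_{t-1}(g,\hat P)+1/\Gamma
\end{align}
for all $g$ and all empirical $\hat P$. Fix this $f_t$.

\emph{Step 3: all noise distributions.} Fix any $(g,P)$, and let $\hat P$ be the empirical distribution of $K$ independent samples from $P$. Expectations are now over these samples. We claim that
\begin{align}
\label{eq.sample}
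\E\,|\Phi_j(g,\hat P)-\Phi_j(g,P)|\le8/\Gamma\qquad\text{for }j\in\{t-1,t\}.
\end{align}
Taking expectations in \eqref{eq.net} and using \eqref{eq.sample} twice proves the lemma.

To prove the claim, write $\theta=\theta_j$ and note that $\theta NK\ge N/\Gamma^5\ge\Gamma^2$. Fix $y\in\sA^j$. Distinct values of $w$ have distinct opening words, and $g$ is one-to-one. So the noise sequences in \eqref{eq.joint} that correspond to different $w$ are distinct. Thus $p(d,y)=P(S_d)/N$ for disjoint sets $S_d\subseteq\sA^j$ that do not depend on $P$. Put
\begin{align}
a_1=\sum_dp(d,y)=p(y),\qquad a_2=\Big(\sum_dp(d,y)^2\Big)^{1/2}.
\end{align}
Let $\hat a_1,\hat a_2$ be the same quantities under $\hat P$, and let $\eta_i=|\hat a_i-a_i|$. For any set $S$, the variable $\hat P(S)$ has mean $P(S)$ and variance at most $P(S)/K$. Apply this to $\bigcup_dS_d$ for $i=1$. For $i=2$, apply it to each $S_d$ and use the triangle inequality for the Euclidean norm. This gives
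\begin{align}
\E\,\eta_i^2\le\frac{a_1}{NK}\le\sigma^2,\qquad\text{where }\sigma=\frac{\sqrt{a_1\theta}}{\Gamma}.
\end{align}

The term of $y$ in \eqref{eq.Phi} is $\varphi(a_1,a_2)=(a_1^2-a_2^2)/\max\{\theta,a_1\}$. This function is continuous on the convex set $0\le a_2\le a_1$. On each side of the line $a_1=\theta$, both partial derivatives are at most $2\min\{1,a_1/\theta\}$ in absolute value. Hence
\begin{align}
|\varphi(\hat a_1,\hat a_2)-\varphi(a_1,a_2)|\le2\min\Big\{1,\frac{a_1+\eta_1}\theta\Big\}(\eta_1+\eta_2).
\end{align}
If $a_1\ge\theta$, the mean of the right side is at most $4\sigma\le4a_1/\Gamma$. If $a_1<\theta$, it is at most
\begin{align}
\frac2\theta\,(2a_1\sigma+2\sigma^2)\le\frac{4a_1}\Gamma+\frac{4a_1}{\Gamma^2}\le\frac{8a_1}\Gamma.
\end{align}
Summing over $y$ gives \eqref{eq.sample}. \qed

\subsection{Proof of Theorem \ref{thm.lower}}

Let $N=M^k$ and $n'=k+\Delta+1\le n$. For $j\le n'$, let $P_j$ be the noise that is i.i.d. uniform at time $j$ and at the times after $n'$, and zero elsewhere. Under $P_j$ we have $h_n=n-k-\Delta$, so \eqref{eq.main} gives $e_n\le\delta$. The outputs after time $n'$ are independent of $(D,Y^{n'})$, so $e_n=e_{n'}$. It suffices to find $g$ and $j$ such that
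\begin{align}
\label{eq.goal}
e_{n'}(f;g,P_j)\ge\frac1{2M^2(\Delta+3)}.
\end{align}
From now on all sequences have length $n'$. Every non-zero $p(w,y)$ then equals $1/(MN)$.

Let $x(w)$ be the input sent for message $w$ when $g$ is the identity and the noise is zero. Let $j(w)$ be the least $j\ge1$ such that no other message shares the prefix $x(w)^j$, with $j(w)=\infty$ if there is no such $j$. Messages with $j(w)<k$ have distinct prefixes of length $k-1$, so there are at most $N/2$ of them. Hence one of the $\Delta+3$ values $k,\dots,n',\infty$, say $j$, is taken by at least $N/(2(\Delta+3))$ messages.

Suppose that $j=\infty$. Use the identity map and the noise $P_1$. A class of $r\ge2$ messages with the same $x(w)$ contributes at least $(r-1)/(MN)\ge r/(2MN)$ to the error probability, at the output $x(w)$. Summing over the classes gives $e_{n'}\ge1/(4M(\Delta+3))$, which implies \eqref{eq.goal}.

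Suppose that $j$ is finite. Use the noise $P_j$, and group the messages by the prefix $x(w)^{j-1}$. A group contains at most $M$ messages with $j(w)=j$, so at least $N/(2M(\Delta+3))$ groups contain one. In each such group, choose one such message $w$ and another member $w'$. The latter exists by the minimality of $j(w)$ and because $N\ge2$. Let
\begin{align}
\tilde x_i=f_i\big(w,x(w')^{i-1}\big),\qquad i=1,\dots,n',
\end{align}
be the input sent for $w$ when the feedback is $x(w')$. Then $\tilde x^j=x(w)^j$.

On the inputs that begin with $x(w)^j$, let $g$ keep the first $j$ coordinates and add $x(w')_i-\tilde x_i$ to each coordinate $i>j$. Do this for every chosen $w$, and let $g$ be the identity on all other inputs. The chosen prefixes are distinct, so $g$ is a causal bijection. It fixes each $x(w')$, since $x(w')$ begins with none of these prefixes.

The output $x(w')$ now arises from $w'$ when $\Xi_j=0$, and from $w$ when $\Xi_j=x(w')_j-x(w)_j$. It therefore contributes at least $1/(MN)$ to the error probability. Different groups give different outputs, and \eqref{eq.goal} follows. \qed

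\end{document}
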